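# A Short Proof of the Approximation Guarantees for k-DNF Reference Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference class for a query point is a reasonably likely event that contains the point and on which the loss is small. Juba and Li (2020) gave an $O(\sqrt{n^k\log m})$-approximation for finding a $k$-DNF reference class from $m$ examples. Their main theorem, from which this bound is derived, is a $3H(m)$-approximation for partial set cover with a ratio objective and a must-cover element. We give short, self-contained proofs of both guarantees. The set cover bound takes one averaging argument, and its factor improves to $H(m)$. The square-root bound takes one application of the Cauchy–Schwarz inequality. We also show that Juba and Li's own set cover algorithm needs a small correction, and give a direct proof of their bound for the corrected algorithm.

## Introduction

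A predictor that does well on a population may do badly on an unusual member of it. One remedy is to base the prediction for that member on a *reference class*: a subpopulation that includes the member, is large enough to supply data, and is homogeneous enough to allow accurate prediction. Juba (2016) and Hainline et al. (2019) posed the selection of such a class as a learning problem. They obtained $O(n^k)$-approximations to the optimal loss for classes described by $k$-DNFs over $n$ Boolean attributes.

Juba and Li (2020) reduced the factor to $O(\sqrt{n^k\log m})$, where $m$ is the sample size. Their central result (Theorem 9) concerns the following problem: choose sets that cover a given point $x^*$ and a $\mu$-fraction of an $m$-point universe, minimizing the cost per point covered. They state a $3H(m)$-approximation, where $H(m)=1+\frac12+\dots+\frac1m$. From it they derive a guarantee for a red-blue version of the problem (Theorem 13), and then the guarantee for reference classes (Theorem 14).

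Their proof of Theorem 9 removes a set containing $x^*$, applies the ratio guarantee of Zhang, Mathew, and Juba (2017) to the remaining instance, and puts the set back. The last step requires a lemma comparing two ratios, which depends on a structural lemma of Zhang et al. and on a bound of Slavík (1997). A unimodality argument then justifies the stopping rule. Theorem 13 further depends on Peleg's (2007) separation of the red elements into those of high and low degree.

**Our contribution** We prove all three guarantees without any of these lemmas. The only result we quote is Bernstein's inequality, for the sampling step. There are three ideas.

1. *Try every value of the denominator.* If we cover at least as many points as the optimum does, then any bound on our cost is also a bound on our ratio.
2. *Measure progress by the number of points still needed, counting $x^*$ among them.* The textbook greedy analysis then handles $x^*$ with no separate argument.
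3. *Divide the weight of each red element equally among the sets that contain it.* Cauchy–Schwarz then replaces the separation by degree.

The factor $3H(m)$ becomes $H(m)$ (Theorem 4). For $d$ sets and $\beta$ blue elements, the red-blue factor $4\sqrt{dH(\beta)}$ becomes at most $\sqrt{dH(\beta+1)}$ (Theorem 7). The reference class guarantee follows, for general bounded losses (Theorem 8).

These theorems use algorithms slightly different from those of Juba and Li. Some change is unavoidable: read literally, their Theorem 9 fails for the algorithm they print, as a three-set example will show. Capping one denominator repairs it. We prove their bound for the repaired algorithm as well, with their constant (Theorem 5). The same proof removes the enumeration over sets containing $x^*$, a goal they left for future work.

**Relationship to other work** The harmonic-sum analysis of greedy set cover is due to Johnson (1974), Lovász (1975), and Chvátal (1979), and Slavík (1997) treated partial covers. Our Lemma 3 is a special case of Wolsey's (1982) theorem on submodular cover; we include its short proof and claim no novelty for it. Enumerating a parameter of the optimum is also a standard device.

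Our red-blue algorithm keeps Peleg's first step, which discards heavy sets. The square root of an additive function was used to approximate submodular functions by Goemans et al. (2009), and Iyer and Bilmes (2013) applied this to covering problems. Their additive function comes from an ellipsoid computation. Here equal cost shares play that role, and we know of no earlier analysis of red-blue set cover along these lines.

For partial red-blue set cover without the ratio objective or the must-cover element, Chlamtáč, Makarychev, and Vakilian (2023) obtain the better factor $\tilde O(d^{1/3})$, using a degree decomposition and linear programming. Our aim is a simpler proof of the square-root guarantee, and we do not claim the best exponent.

## Preliminaries

We use the weighted form of the task, introduced by Hainline et al. (2019).

**Definition 1** *In* weighted $k$-DNF reference class search, *the input is a point $x^*\in\{0,1\}^n$, parameters $\mu\in(0,1]$, $\gamma,\delta\in(0,1)$ and $\epsilon_0\in(0,b]$, and independent examples $(x,w)$ from a distribution on $\{0,1\}^n\times[0,b]$. Suppose some $k$-DNF $h^*$ satisfies*
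$$h^*(x^*)=1,\qquad \Pr[h^*(x)=1]\ge\mu,\qquad \mathbb E[w\mid h^*(x)=1]\le\epsilon^*.$$
*An algorithm has* approximation factor $\alpha$ *if, with probability at least $1-\delta$, its output $h$ satisfies*
$$h(x^*)=1,\qquad \Pr[h(x)=1]\ge(1-\gamma)\mu,\qquad \mathbb E[w\mid h(x)=1]\le\alpha\max\{\epsilon^*,\epsilon_0\}.$$

To explain a Boolean condition, take $b=1$ and let $w$ indicate that the condition fails. We assume $\gamma\le\frac12$, since lowering $\gamma$ only strengthens the conclusion. The number of terms with at most $k$ literals is $\sum_{j\le k}2^j\binom nj\le e^2n^k$. We set $H(0)=0$.

Let $\hat z$ be the average of $m$ independent copies of a random variable with values in $[0,b]$ and mean $z$. Bernstein's inequality gives $\Pr[|\hat z-z|>a]\le2\exp\big(-\frac{ma^2}{2b(z+a/3)}\big)$ for $a>0$ (Boucheron, Lugosi, and Massart 2013, Chapter 2). In particular, for $\tau>0$ and $0<\eta\le1$,
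$$\Pr\big[\,|\hat z-z|>\eta\max\{z,\tau\}\,\big]\le2\exp\left(-\frac{\eta^2\tau m}{3b}\right).\tag{1}$$

## Large k-DNF reference classes

A $k$-DNF is a choice of terms, and each term covers the examples that satisfy it. We first solve the resulting covering problem with additive costs. Since the query point need not be one of the examples, we allow points that do not count toward coverage.

**Definition 2** *A* cover instance *consists of a finite universe $U$, a point $x^*\in U$, a nonempty set $B\subseteq U$ of* blue *points, a list $\mathcal S$ of $d$ subsets of $U$, and a density $\mu\in(0,1]$. For $\mathcal F\subseteq\mathcal S$, let $U(\mathcal F)$ be the union of its sets, and let $B(\mathcal F)=U(\mathcal F)\cap B$. We call $\mathcal F$ a* $t$-cover *if $x^*\in U(\mathcal F)$ and $|B(\mathcal F)|\ge t$. It is* feasible *if it is a $K$-cover, where $K=\lceil\mu|B|\rceil$.*

*In the* additive problem, *each set has a cost $c(S)\ge0$, and $c(\mathcal F)=\sum_{S\in\mathcal F}c(S)$. We seek a feasible $\mathcal F$ that minimizes the* ratio $c(\mathcal F)/|B(\mathcal F)|$.

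Throughout, we write $L=H(|B\cup\{x^*\}|)$. Theorem 9 of Juba and Li concerns the case $B=U$, where $L=H(|U|)$.

Fix a target $t\le|B|$. A *completion* of $\mathcal G\subseteq\mathcal S$ is a set of points $Q$ such that $U(\mathcal G)\cup Q$ contains $x^*$ and at least $t$ blue points. The *demand* $q(\mathcal G)$ is the size of a smallest completion. To obtain a smallest completion, take $x^*$ if it is uncovered, and then take any further uncovered blue points until the target is met.

> **Algorithm 1: Greedy$(\mathcal S,c,t)$**
>
> 1. Start with $\mathcal G=\emptyset$.
> 2. While $q(\mathcal G)>0$: among the sets $S$ that lower the demand, add one that minimizes
> $$\frac{c(S)}{q(\mathcal G)-q(\mathcal G\cup\{S\})}.$$
> Fail if no set lowers the demand.
> 3. Return $\mathcal G$.

**Lemma 3** *Suppose Algorithm 1 is started from a collection $\mathcal G_0$, and $\mathcal G_0\cup\mathcal O$ is a $t$-cover. Then it returns a $t$-cover, and the sets it adds cost at most $H(q(\mathcal G_0))\,c(\mathcal O)\le L\,c(\mathcal O)$.*

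**Proof:** Consider an iteration that begins with demand $q>0$. Since $\mathcal G\cup\mathcal O$ is a $t$-cover, $\mathcal G$ has a smallest completion $Q\subseteq U(\mathcal O)$. Then $\sum_{S\in\mathcal O}|S\cap Q|\ge q$, so some $S\in\mathcal O$ that meets $Q$ has $c(S)/|S\cap Q|\le c(\mathcal O)/q$. Adding $S$ would lower the demand by at least $|S\cap Q|$, because $Q\setminus S$ would be a completion.

So the algorithm does not fail. If the set it chooses lowers the demand to $q'$, that set costs at most
$$\frac{q-q'}{q}\,c(\mathcal O)\le\big(H(q)-H(q')\big)\,c(\mathcal O).$$
These bounds telescope to $H(q(\mathcal G_0))\,c(\mathcal O)$, and $q(\mathcal G_0)\le|B\cup\{x^*\}|$. ■

**Theorem 4 (cf. Juba and Li, Theorem 9)** *Run Algorithm 1 for $t=K,\dots,|B|$, and keep the output $\mathcal G$ of least ratio. For every feasible $\mathcal O$, this polynomial-time procedure returns a feasible $\mathcal G$ with*
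$$\frac{c(\mathcal G)}{|B(\mathcal G)|}\le L\cdot\frac{c(\mathcal O)}{|B(\mathcal O)|}.$$

**Proof:** Every output is feasible. By Lemma 3, the run with $t=|B(\mathcal O)|$ covers at least $|B(\mathcal O)|$ blue points at cost at most $L\,c(\mathcal O)$. ■

### The two-phase algorithm of Juba and Li

We now treat the particular algorithm named in Theorem 9 of Juba and Li. Nothing later depends on this subsection. Let $B=U$ and $m=|U|$. The *price* of a set $S\not\subseteq U(\mathcal G)$ is $c(S)/|S\setminus U(\mathcal G)|$.

Their algorithm tries each set containing $x^*$ as a *seed*, runs two phases from it, and keeps the best result. The first phase adds sets of least price until $K$ points are covered. The second phase keeps adding sets of least price as long as doing so does not raise the ratio.

As printed, the first phase can overshoot. Take $m=200$, $\mu=\frac12$, and three disjoint sets:

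| Set | Size | Cost |
|---|---|---|
| $S_1$, containing $x^*$ | 99 | 0 |
| $S_2$ | 1 | 2 |
| $S_3$ | 100 | 100 |

The collection $\{S_1,S_2\}$ is feasible and has ratio $1/50$. The algorithm starts with $S_1$ and prefers $S_3$, at price $1$, to $S_2$, at price $2$. Its final ratio is therefore at least $1/2$. It loses a factor of at least $25$, whereas $3H(200)\le3(1+\ln200)<19$.

The repair is to cap the denominator of the price at $K-|U(\mathcal G)|$ during the first phase. This is the usual rule for partial cover, and it is presumably what was intended, since their proof invokes Slavík's analysis. With the cap, the first phase is exactly Algorithm 1 with $t=K$, started from the seed.

**Theorem 5 (Juba and Li, Theorem 9, with the cap)** *For every feasible $\mathcal O$, the capped two-phase algorithm returns a feasible collection of ratio at most $3H(m)\,c(\mathcal O)/|U(\mathcal O)|$. So does a single run with no seed, whose first phase is Algorithm 1 with $t=K$.*

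**Proof:** Let $W=c(\mathcal O)$ and $N=|U(\mathcal O)|$. Consider the run with no seed, or a run whose seed $S_0$ belongs to $\mathcal O$. Its first phase ends with a feasible collection of cost at most $H(K)W$. With no seed, this is Lemma 3. With the seed, Lemma 3 applied to $\mathcal O\setminus\{S_0\}$ bounds the cost by $c(S_0)+H(K)(W-c(S_0))\le H(K)W$.

Suppose the final ratio exceeds $3H(m)W/N$. Then so does the ratio at every moment of the second phase. In view of the cost bound, that phase must begin with fewer than $N/3$ points covered. Hence $K<N/3$, and $H(m)\ge H(2K)\ge H(K)+\frac12$.

While fewer than $N/3$ points are covered, the sets of $\mathcal O$ contain more than $2N/3$ uncovered points, so the least price is at most $3W/(2N)$. This is below the current ratio, so the phase continues. When the number of covered points first reaches some $u\ge N/3$, the ratio is therefore at most
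$$\frac{H(K)W}{u}+\frac{3W}{2N}\le3\Big(H(K)+\frac12\Big)\frac WN\le3H(m)\frac WN,$$
a contradiction. ■

### Partial red-blue set cover by cost sharing

The loss of a $k$-DNF is not additive over its terms, because an example that satisfies several terms is charged only once. This leads to a second objective.

**Definition 6** *In the* red-blue problem, *each point $e$ of a cover instance has a weight $w(e)\ge0$. Let $w(S)=\sum_{e\in S}w(e)$ and $w(\mathcal F)=\sum_{e\in U(\mathcal F)}w(e)$. We seek a feasible $\mathcal F$ that minimizes $w(\mathcal F)/|B(\mathcal F)|$.*

In Juba and Li's version, the blue points have weight $0$ and the remaining, red points have weight $1$.

> **Algorithm 2: Shared-Cost Greedy**
>
> For each $X\in\{w(S):S\in\mathcal S\}$:
>
> 1. Let $\mathcal S_X=\{S\in\mathcal S:w(S)\le X\}$, and let $\deg(e)$ be the number of sets of $\mathcal S_X$ that contain $e$.
> 2. Give each $S\in\mathcal S_X$ the cost $c(S)=\sum_{e\in S}w(e)/\deg(e)$.
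> 3. Run Greedy$(\mathcal S_X,c,t)$ for $t=K,\dots,|B|$.
>
> Among all outputs $\mathcal G$, return one that minimizes $w(\mathcal G)/|B(\mathcal G)|$.

**Theorem 7 (cf. Juba and Li, Theorem 13)** *Algorithm 2 is a polynomial-time $\sqrt{dL}$-approximation for the red-blue problem.*

**Proof:** Every output is feasible. Let $\mathcal O$ be any feasible collection, and let $W=w(\mathcal O)$. Consider the run with $X=\max_{S\in\mathcal O}w(S)\le W$ and $t=|B(\mathcal O)|$. Then $\mathcal O\subseteq\mathcal S_X$. Each point $e$ lies in at most $\deg(e)$ sets of $\mathcal O$, so $c(\mathcal O)\le W$. By Lemma 3, the run returns $\mathcal G$ with $|B(\mathcal G)|\ge|B(\mathcal O)|$ and $c(\mathcal G)\le LW$.

By Cauchy–Schwarz,
$$w(\mathcal G)^2\le\Bigg(\sum_{e\in U(\mathcal G)}\frac{w(e)}{\deg(e)}\Bigg)\Bigg(\sum_{e\in U(\mathcal G)}w(e)\deg(e)\Bigg)\le c(\mathcal G)\sum_{S\in\mathcal S_X}w(S)\le LW\cdot dW.$$
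The middle inequality holds because each $e\in U(\mathcal G)$ lies in at least one set of $\mathcal G$ and in exactly $\deg(e)$ sets of $\mathcal S_X$. Thus $w(\mathcal G)/|B(\mathcal G)|\le\sqrt{dL}\;W/|B(\mathcal O)|$. ■

With $\beta=|B|$, we have $L\le H(\beta+1)\le\frac32H(\beta)$. So Theorem 7 implies the factor $4\sqrt{dH(\beta)}$ stated by Juba and Li. The guarantee for reference classes now follows by the standard union bound.

**Theorem 8 (cf. Juba and Li, Theorem 14)** *Let $d\le e^2n^k$ be the number of terms with at most $k$ literals. Given*
$$m\ge\frac{12}{\mu}\max\Big\{\frac1{\gamma^2},\frac b{\epsilon_0}\Big\}\ln\frac{2^{d+2}}{\delta}$$
*examples, we can solve weighted $k$-DNF reference class search in time polynomial in $m$ and $n^k$. The output is a $k$-DNF, and the approximation factor is $6\sqrt{dH(m+1)}=O(\sqrt{n^k\log m})$.*

**Proof:** For a $k$-DNF $h$, let $p(h)=\Pr[h(x)=1]$ and $\ell(h)=\mathbb E[w\,h(x)]$, so that its conditional loss is $\ell(h)/p(h)$. Let $\hat p(h)$ and $\hat\ell(h)$ be the corresponding sample averages.

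Form a cover instance whose blue points are the $m$ examples, with their weights. Add $x^*$ as one further point, not blue and of weight $0$. Each term gives the set of points that satisfy it. Subcollections then correspond to $k$-DNFs, and the red-blue objective is $\hat\ell/\hat p$. Run Algorithm 2 with density $(1-\gamma/2)\mu$, and write $\rho=\sqrt{dH(m+1)}$.

There are at most $2^d$ formulas. By (1) and a union bound, with probability at least $1-\delta$ all of them satisfy
$$|\hat p-p|\le\tfrac\gamma2\max\{p,\mu\}\qquad\text{and}\qquad|\hat\ell-\ell|\le\tfrac12\max\{\ell,\mu\epsilon_0\}.\tag{2}$$
Assume this holds, and put $\epsilon=\max\{\epsilon^*,\epsilon_0\}$.

For $h^*$, (2) gives $\hat p(h^*)\ge(1-\gamma/2)p(h^*)\ge\frac34p(h^*)$ and $\hat\ell(h^*)\le\frac32\epsilon\,p(h^*)$. So $h^*$ is feasible, with objective at most $2\epsilon$. By Theorem 7, the output $h$ satisfies
$$h(x^*)=1,\qquad\hat p(h)\ge(1-\gamma/2)\mu,\qquad\hat\ell(h)\le2\rho\epsilon\,\hat p(h).$$
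The first part of (2) now gives $p(h)\ge(1-\gamma)\mu\ge\mu/2$, and hence $\hat p(h)\le\frac32p(h)$. The second part gives
$$\ell(h)\le\max\{2\hat\ell(h),\,\mu\epsilon_0\}\le6\rho\epsilon\,p(h).$$
This is the required bound on the conditional loss. ■

For $b=1$, a sample of size $m=\Theta\big(\frac1{\gamma^2\mu\epsilon_0}(n^k+\log\frac1\delta)\big)$ meets the hypothesis. This recovers both the sample size and the approximation factor of Juba and Li's Theorem 14.

## Directions for future work

Algorithm 2 makes up to $d|B|$ greedy runs. For the additive problem, Theorem 5 shows that one run suffices if we accept a factor of three. It would be useful to know whether one run can also achieve the square-root bound for the red-blue problem. A second question is whether a refinement of cost sharing can reach the exponent $1/3$ of Chlamtáč et al. without linear programming.
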